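\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{\textbf{(\alph*)}},leftmargin=0.9cm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gf}{\varphi}
\newcommand{\home}{\varphi_\gamma^p}
\newcommand{\prox}{\mathbf{prox}_{\gamma\varphi}^p}
\newcommand{\dist}{\mathbf{dist}}
\newcommand{\vol}{\mathbf{vol}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\F}{\mathcal{F}}

\title{Error tolerance of high-order proximal-point methods:\\
a sharp transition when the order reaches the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

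\begin{document}
\maketitle

\begin{abstract}
This paper determines how much error the high-order proximal-point algorithm
(HiPPA) of order $p>1$ tolerates on proper, lower semicontinuous, lower-bounded
costs on $\R^n$, $n\ge2$, when the iterates are bounded. Step $k$ may miss a
proximal point by $\varepsilon_k$, or the optimal value of the subproblem by a
fixed multiple of $\varepsilon_k^p$. For $p\ge n$, all cluster points are
guaranteed to be proximal fixed points if and only if $\varepsilon_k\to0$. For
$p<n$, this guarantee holds if and only if $\sum_k\varepsilon_k^p<\infty$, and
for nonincreasing tolerances this condition remains necessary on costs of any
H\"older smoothness below $n$. For errors of constant size $\varepsilon\le1/2$
and iterates in the unit ball, the worst-case upper limit of the step length is
$(\int_\varepsilon^1r^{-p/n}dr)^{-n/p}$, up to factors depending only on $n$ and
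$\min\{p,2\}$. This is of order $1$, $1/\log(1/\varepsilon)$, and
$\varepsilon^{1-n/p}$ for $p<n$, $p=n$, and $p>n$, respectively. The lower bound
is attained by coercive costs with locally H\"older continuous gradient.

\medskip\noindent\textbf{Keywords} Nonconvex optimization $\cdot$ High-order
Moreau envelope $\cdot$ Inexact proximal-point method $\cdot$ Nonsummable errors
$\cdot$ Lower bounds
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{proximal-point method} replaces a minimization problem by a sequence of
regularized subproblems. These can seldom be solved exactly, so one needs to know
which guarantees survive errors. We study how the answer depends on the
\emph{order} of the regularization.

For $\gf:\R^n\to\R\cup\{+\infty\}$, $p>1$, and $\gamma>0$, the \emph{high-order
Moreau envelope} (HOME) is
\begin{equation}\label{eq:home}
\home(x):=\inf_{y\in\R^n}\Big(\gf(y)+\frac1{p\gamma}\|x-y\|^p\Big),
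\end{equation}
and the \emph{high-order proximal operator} (HOPE) maps $x$ to the set $\prox(x)$
of minimizers in \eqref{eq:home}; see, e.g., \cite{KA,Nesterov}. Kabgani and
Ahookhosh \cite[Section~5]{KA} analyzed the \emph{high-order proximal-point
algorithm} (HiPPA), $x^{k+1}\in\prox(x^k)$, for an arbitrary proper lower
semicontinuous (lsc) cost with a minimizer. They showed that HOME does not
increase along the iterates, that the steps tend to zero, and that every cluster
point $\widehat x$ is a \emph{proximal fixed point}, i.e.,
$\widehat x\in\prox(\widehat x)$. These conclusions are the same for all $p$ and
$n$. They concern exact steps, whereas the experiments in \cite{KA} solve the
subproblems approximately.

The classical way to accommodate errors is to make them \emph{summable}
\cite{Rockafellar}. Inexact HiPPA is treated in this way in \cite{ItsOPT}; see
\cite{KLA} for quasar-convex costs. Nonsummable errors can be handled under
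additional structure, such as convexity or monotonicity \cite{LMT,Zaslavski},
assumptions of fixed-point type \cite{LV}, or, for subgradient methods,
semialgebraicity \cite{BLMP}. A general principle is that vanishing errors are
harmless if the critical values contain no interval \cite{BHS}. Closest to our
work, Tadi\'c and Doucet \cite{TD} used Yomdin's quantitative Sard theorem
\cite{Yomdin} to bound the asymptotic error of biased gradient methods on costs
with more than $n$ derivatives. In the opposite direction, Hurley \cite{Hurley}
showed that small perturbations of a gradient flow can cycle through noncritical
points. This phenomenon rests on functions that are nonconstant on a connected
set of critical points, first found by Whitney \cite{Whitney}.

Our starting point is the link in \cite{KA} between proximal fixed points and
\emph{$p$-calmness}. Any two such points satisfy
$|\gf(x)-\gf(x')|\le\frac1{p\gamma}\|x-x'\|^p$, however rough $\gf$ is. Hence the
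order $p$, which the user chooses, can take the place of smoothness in Sard's
theorem. We determine exactly what this yields.

\subsection{Contribution}

Let $n\ge2$, and let the cost be proper, lsc, and bounded from below. We allow
errors $\varepsilon_k$ in the proximal point and $\varepsilon_k^p/(p\gamma)$ in
the value of the subproblem (Definition~\ref{def:run}). The results are as
follows; see also Table~\ref{tab}.

\begin{description}[leftmargin=0pt]
\item[(i) The optimal error floor.] For iterates in a ball of radius $R$ and
errors at most $\varepsilon\le R/2$, we determine the worst case of
$\limsup_k\|x^{k+1}-x^k\|$ up to factors depending only on $n$ and $\min\{p,2\}$
(cf.\ Theorems~\ref{th:upper} and~\ref{th:lower}).

\item[(ii) All safe tolerance sequences.] We characterize the sequences
$\{\varepsilon_k\}$ for which bounded runs always cluster only at proximal fixed
points (cf.\ Theorem~\ref{th:class}). For $p\ge n$, summability can be dropped
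with no further assumption on the cost. For $p<n$, a single cost defeats every
sequence with $\sum_k\varepsilon_k^p=\infty$ (cf.\ Theorem~\ref{th:universal}).
On costs of H\"older smoothness $s$, and for nonincreasing tolerances, the same
two conditions apply and the transition occurs at $\max\{p,s\}=n$.

\item[(iii) The growth needed for boundedness.] For $p\ge n$ and vanishing
errors, growth of the cost at least like $\|x\|^n$ keeps the iterates bounded. For
extended-valued costs, no smaller exponent does
(cf.\ Proposition~\ref{pr:growth}).
\end{description}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $1<p<n$ & $p=n$ & $p>n$\\
\midrule
order of the error floor & $R$ & $R/\log(R/\varepsilon)$ &
$R^{n/p}\varepsilon^{1-n/p}$\\
safe tolerances & $\sum_k\varepsilon_k^p<\infty$ & $\varepsilon_k\to0$ &
$\varepsilon_k\to0$\\
\bottomrule
\end{tabular}
\caption{Bounded runs of inexact HiPPA, for fixed $n\ge2$ and $p$.}\label{tab}
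\end{table}

The level-crossing argument that links Sard's theorem to convergence is standard
\cite{BHS,TD}. The qualitative Sard property behind the case $p\ge n$ also follows
from known results \cite{AFG,Bates}; see \cite{BS} for planar arcs, and \cite{CV}
for a recent study of sets of critical values that includes the borderline
smoothness $n$. We need a quantitative form that is uniform in $p$, and prove it
directly. Our examples use the ideas of Whitney and Hurley and the pattern of
Peano's curve. To our knowledge, the matching bounds and the classification are
new, also for $p=2$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the error model and states the results that we
quote. Sections~\ref{sec:upper} and~\ref{sec:lower} bound the error floor from
above and below. Section~\ref{sec:vanish} treats vanishing errors, and
Section~\ref{sec:disc} comments on the scope of the results.

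\section{Preliminaries and notations}\label{sec:prelim}

Throughout, $n\ge2$, $p>1$, $\gamma>0$, and $p_*:=\min\{p,2\}$. We write
$\mb(x;r)$ for a closed Euclidean ball, $\vol$ for Lebesgue measure,
$\omega_n:=\vol(\mb(0;1))$, and $e_1,\dots,e_n$ for the standard basis.

Let $\F$ be the class of proper lsc functions $\R^n\to\R\cup\{+\infty\}$ that are
bounded from below. Write $s>1$ as $s=m+\nu$ with $m\in\mathbb N$ and
$\nu\in(0,1]$. A function has \emph{smoothness $s$} if it is $\mathcal C^m$ and
its derivatives of order $m$ are locally $\nu$-H\"older continuous. The members of
$\F$ with smoothness $s$ form the class $\F_s$. A function $f:E\to\R$ on a set
$E\subseteq\R^n$ is \emph{$s$-flat} if
\[
|f(z)-f(z')|\le\|z-z'\|^s,\qquad\forall z,z'\in E.
\]

\begin{definition}[Inexact HiPPA]\label{def:run}
Let $\gf\in\F$ and $\varepsilon_k\ge0$.
\begin{enumerate}
\item A sequence $\{x^k\}_{k\ge0}$ is a \emph{run} with tolerances
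$\varepsilon_k$ if there are points $y^k$ such that
\begin{equation}\label{eq:run}
\gf(y^k)+\frac1{p\gamma}\|x^k-y^k\|^p\le\home(x^k)+\frac{\varepsilon_k^p}{p\gamma},
\qquad\|x^{k+1}-y^k\|\le\varepsilon_k.
\end{equation}
\item A step from $x$ to $x'$ is \emph{$\varepsilon$-strict} if
\[
\dist(x',\prox(x))\le\varepsilon\quad\text{and}\quad
\gf(x')+\frac1{p\gamma}\|x-x'\|^p\le\home(x)+\frac{\varepsilon^p}{p\gamma}.
\]
A run is \emph{strict} if its $k$th step is $\varepsilon_k$-strict for every $k$.
\end{enumerate}
\end{definition}

Either inequality in (b) alone implies \eqref{eq:run}. Our positive results hold
for all runs, and our counterexamples are strict runs. The results therefore hold
whether one measures errors in distance, in value, or in both.

Multiplying $\gf$ by $p\gamma$ reduces every statement to the case $p\gamma=1$.
\emph{In all lemmas and proofs we assume $p\gamma=1$ and write $g:=\home$.} If
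$\{x^k\}$ is a (strict) run for $\gf$ with tolerances $\varepsilon_k$ and $D>0$,
then $\{Dx^k\}$ is a (strict) run for $D^p\gf(\cdot/D)$ with tolerances
$D\varepsilon_k$.

The error floor is described by
\begin{equation}\label{eq:Omega}
\Omega(\tau):=\Big(\int_\tau^1r^{-p/n}\,dr\Big)^{-n/p},\qquad0<\tau\le\tfrac12.
\end{equation}
The integral lies between $\tau(2\tau)^{-p/n}$ and $\tau^{-p/n}$, so
$\Omega(\tau)\ge\tau$. Moreover, $\Omega(\tau)\to0$ as $\tau\downarrow0$ if and
only if $p\ge n$. A change of variables gives
\begin{equation}\label{eq:scale}
\big(R\,\Omega(\varepsilon/R)\big)^p
=R^n\Big(\int_\varepsilon^Rr^{-p/n}\,dr\Big)^{-n}.
\end{equation}

\begin{fact}[Quoted results]\label{fact:quoted}
The following hold:
\begin{enumerate}
\item \cite[Theorem~3.4]{ItsOPT} For $\gf\in\F$, HOME is finite and continuous,
and HOPE has nonempty compact values.
\item (Sobolev inequality \cite{Mazya}) If $u:\R^n\to\R$ is Lipschitz with
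compact support and $u=1$ on a compact set $S$, then
$\int\|\nabla u\|\,dx\ge n\omega_n^{1/n}\vol(S)^{1-1/n}$.
\item (Bates \cite{Bates}) The critical values of a function $\R^n\to\R$ of
smoothness $n$ have measure zero.
\item (Assouad \cite[Section~4]{Assouad}) If $1<s<n$, there are
$\Gamma:[0,1]\to\R^n$ and $c_1,c_2>0$ such that
$c_1|t-t'|^{1/s}\le\|\Gamma(t)-\Gamma(t')\|\le c_2|t-t'|^{1/s}$ for all $t,t'$.
\end{enumerate}
\end{fact}

\begin{fact}[Whitney extension of flat functions]\label{fact:whitney}
There is $A=A(n)\ge1$ such that, for every $s>1$, each $s$-flat function $f$ on a
nonempty compact set $E$ has an extension $F:\R^n\to[\min f,\max f]$ of
smoothness $s$ with $\|\nabla F(x)\|\le A^s\dist(x,E)^{s-1}$ for all $x$.
\end{fact}
\begin{proof}
Apply Whitney's extension theorem \cite[Chapter~VI, \S2]{Stein} to the jet
$(f,0,\dots,0)$. Off $E$, the extension is $F=\sum_Qf(z_Q)\chi_Q$, where
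$z_Q\in E$ and $\{\chi_Q\}$ is a smooth partition of unity. With $d=\dist(x,E)$
and some $A_1=A_1(n)\ge1$, one has $\sum_Q\|\nabla\chi_Q(x)\|\le A_1/d$, and
$\|z_Q-x\|\le A_1d$ if $x$ is in the support of $\chi_Q$. For $z\in E$ nearest to
$x$, the identity $\nabla F=\sum_Q(f(z_Q)-f(z))\nabla\chi_Q$ gives the bound with
$A=A_1(A_1+1)$.
\end{proof}

\section{How far errors can raise HOME}\label{sec:upper}

Errors can raise HOME only slowly, and only from points on which it is almost
$p$-flat. We first count how many separated values a flat function can take.

\subsection{A packing estimate for flat functions}

Comparing the volumes of disjoint balls gives
$\varepsilon^p\#E=O(R^n\varepsilon^{p-n})$ in the next lemma, which does not tend
to zero when $p=n$. We improve this at each scale by the Sobolev inequality.

\begin{lemma}[Separated values of a flat function]\label{lem:pack}
Let $0<\varepsilon\le R/2$, let $E\subseteq\mb(0;R)$ be finite, and suppose that
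$\varepsilon^p\le|f(z)-f(z')|\le\|z-z'\|^p$ for all distinct $z,z'\in E$. Then
\[
\varepsilon^p\,\#E\le\big(C_0R\,\Omega(\varepsilon/R)\big)^p,
\]
where $C_0$ depends only on $n$ and $p_*$.
\end{lemma}
\begin{proof}
Set $\eta:=\varepsilon/2$ and replace $f$ by $2^{-p}f$, so that
\begin{equation}\label{eq:adm}
\eta^p\le|f(z)-f(z')|\le2^{-p}\|z-z'\|^p\qquad(z\ne z').
\end{equation}
Define
\[
r_i:=2^i\eta,\qquad a_i:=2^{i(1-p/n)},\qquad S_j:=\sum_{i=0}^ja_i,\qquad
\kappa:=\frac{1-2^{1-p}}{10p\,2^p\,3^n}<1.
\]
We show by induction on $j$ that \emph{every} finite set $E$ carrying a function
with \eqref{eq:adm} satisfies
\begin{equation}\label{eq:claim}
\vol\big(E+\mb(0;r_j)\big)\ge\omega_n(\kappa\eta S_j)^n\,\#E.
\end{equation}
For $j=0$ this holds because the points are at least $2\eta$ apart. Let $j\ge1$
and $E\neq\emptyset$, and put
\[
d(x):=\dist(x,E),\qquad h(x):=\min_{z\in E}\big(f(z)+\|x-z\|^p\big).
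\]
By \eqref{eq:adm} and convexity,
$|f(z)-f(z')|\le\frac12(\|x-z\|^p+\|x-z'\|^p)$. If $z'$ attains the minimum
defining $h(x)$, then for every $z\in E$,
\[
f(z)+\|x-z\|^p\ge h(x)\ge f(z)-\tfrac12\|x-z\|^p+\tfrac12\|x-z'\|^p.
\]
In particular, $\|x-z'\|^p\le3d(x)^p$. Hence
\begin{equation}\label{eq:h}
|h(x)-f(z)|\le\|x-z\|^p\quad(z\in E),\qquad
\|\nabla h\|\le3p\,d^{p-1}\quad\text{a.e.}
\end{equation}

Fix $i<j$ and write $r=r_i$. With $\theta(t):=\min\{1,\max\{0,2-t\}\}$, define for
$t\in\R$
\[
u_t(x):=\theta\Big(\frac{d(x)}r\Big)\,\theta\Big(\frac{|h(x)-t|}{2r^p}\Big),
\qquad E_t:=\{z\in E\mid|f(z)-t|\le r^p\}.
\]
The function $u_t$ is Lipschitz with compact support, and $u_t=1$ on
$E_t+\mb(0;r)$ by \eqref{eq:h}. Fact~\ref{fact:quoted}~(b) and the induction
hypothesis for $E_t$ yield
\[
\int\|\nabla u_t\|\,dx\ge n\omega_n(\kappa\eta S_i)^{n-1}(\#E_t)^{1-1/n}.
\]
The values of $f$ are $\eta^p$-separated, so $\#E_t\le3\cdot2^{ip}$. Also,
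$\int\#E_t\,dt=2r^p\#E$. Since $3^{1/n}\le2$,
\begin{equation}\label{eq:below}
\iint\|\nabla u_t\|\,dx\,dt\ge
n\omega_n(\kappa\eta S_i)^{n-1}\,2^{-ip/n}r^p\,\#E.
\end{equation}
On the other hand, $\nabla u_t=0$ outside $\{d\le2r,\ |h-t|\le4r^p\}$. The
gradient of the first factor of $u_t$ has norm at most $1/r$ and vanishes where
$d<r$, so its norm is at most $d^{p-1}/r^p$. Together with \eqref{eq:h}, this
gives $\|\nabla u_t\|\le\frac52p\,d^{p-1}/r^p$ a.e. Integrating first in $t$, we
obtain
\begin{equation}\label{eq:above}
\iint\|\nabla u_t\|\,dx\,dt\le20p\int_{\{d\le2r\}}d^{p-1}\,dx.
\end{equation}
As $2^{-ip/n}r_i=\eta a_i$, inequalities \eqref{eq:below} and \eqref{eq:above}
imply
\[
\omega_n\kappa^{n-1}\eta^n\cdot nS_i^{n-1}a_i\cdot\#E
\le20p\int_{\{d\le2r_i\}}(d/r_i)^{p-1}\,dx.
\]
We sum over $0\le i<j$. On the left, $nS_i^{n-1}a_i\ge S_i^n-S_{i-1}^n$ with
$S_{-1}:=0$, and $S_{j-1}\ge S_j/3$ because $a_j\le2a_{j-1}$. On the right, the
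integrands add up to at most $2^{p-1}/(1-2^{1-p})$, and the domains lie in
$\{d\le r_j\}$. Therefore
\[
\omega_n\kappa^{n-1}\eta^n3^{-n}S_j^n\,\#E
\le\frac{10p\,2^p}{1-2^{1-p}}\,\vol\big(E+\mb(0;r_j)\big),
\]
which is \eqref{eq:claim}.

Finally, choose $j$ with $2^j\varepsilon\le R<2^{j+1}\varepsilon$. Splitting into
dyadic intervals gives
$\int_\varepsilon^Rr^{-p/n}dr\le\varepsilon^{1-p/n}S_j$. Since
$E+\mb(0;r_j)\subseteq\mb(0;2R)$, it follows from \eqref{eq:claim} and
\eqref{eq:scale} that
$\varepsilon^p\#E\le(4/\kappa)^n(R\,\Omega(\varepsilon/R))^p$. It remains to note
that $(4/\kappa)^{1/p}\le160\cdot3^n/(1-2^{1-p_*})$.
\end{proof}

\subsection{The upper bound}

We next record what can happen in a single step.

\begin{lemma}[Inexact descent]\label{lem:step}
For every run of a cost $\gf\in\F$, the following hold:
\begin{enumerate}
\item $g(x^{k+1})\le g(x^k)-\|x^k-y^k\|^p+2\varepsilon_k^p$;
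\item if $g(x^{k+1})>g(x^k)$, then $\|x^k-y^k\|\le2\varepsilon_k$ and
$g(z)\le g(x^k)+(\|z-x^k\|+3\varepsilon_k)^p$ for all $z$;
\item if $x^k\to\widehat x$, $y^k\to\widehat x$, and $\varepsilon_k\to0$ along a
subsequence, then $\gf(\widehat x)=g(\widehat x)$, i.e., $\widehat x$ is a
proximal fixed point.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:run}, for every $z$,
\[
g(z)\le\gf(y^k)+\|z-y^k\|^p\le g(x^k)-\|x^k-y^k\|^p+\varepsilon_k^p+\|z-y^k\|^p.
\]
Taking $z=x^{k+1}$ gives (a) and the first claim of (b). The second follows from
$\varepsilon_k^p+(\|z-x^k\|+2\varepsilon_k)^p\le(\|z-x^k\|+3\varepsilon_k)^p$. For
(c), lower semicontinuity of $\gf$ and continuity of $g$ give
$\gf(\widehat x)\le\liminf\gf(y^k)\le g(\widehat x)\le\gf(\widehat x)$.
\end{proof}

The first bound below does not depend on the number of steps.

\begin{theorem}[Upper bound on the error floor]\label{th:upper}
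There is $C=C(n,p_*)$ such that the following hold for every $\gf\in\F$, every
run, and all $0<\varepsilon\le R/2$:
\begin{enumerate}
\item if $i<j$, and $\varepsilon_k\le\varepsilon$ and $\|x^k\|\le R$ for
$i\le k<j$, then
\[
\home(x^j)-\home(x^i)\le\frac1{p\gamma}\big(CR\,\Omega(\varepsilon/R)\big)^p;
\]
\item if $\varepsilon_k\le\varepsilon$ and $\|x^k\|\le R$ for all large $k$, then
$\limsup_k\|x^{k+1}-x^k\|\le CR\,\Omega(\varepsilon/R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Assume that $\Delta:=g(x^j)-g(x^i)>0$. Let
$N:=\lceil\Delta/(2(4\varepsilon)^p)\rceil$ and
$t_m:=g(x^i)+2m(4\varepsilon)^p$ for $0\le m<N$. For each $m$, choose
$k\in[i,j)$ with $g(x^k)\le t_m<g(x^{k+1})$, and set $z_m:=x^k$. By
Lemma~\ref{lem:step}~(a), $t_m-2\varepsilon^p\le g(z_m)\le t_m$. Combined with
Lemma~\ref{lem:step}~(b), this gives
\[
(4\varepsilon)^p\le|g(z_m)-g(z_{m'})|\le(\|z_m-z_{m'}\|+3\varepsilon)^p
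\qquad(m\ne m').
\]
Thus $\|z_m-z_{m'}\|\ge\varepsilon$, and the right-hand side is at most
$4^p\|z_m-z_{m'}\|^p$. Lemma~\ref{lem:pack} applies to $4^{-p}g$ on $\{z_m\}$, so
$\Delta\le2\cdot4^pN\varepsilon^p\le(8C_0R\,\Omega(\varepsilon/R))^p$.

(b) The sequence $g(x^k)$ is bounded, and by the above its upper and lower limits
differ by at most $(8C_0R\,\Omega(\varepsilon/R))^p$. Lemma~\ref{lem:step}~(a)
and \eqref{eq:run} then give
$\limsup_k\|x^{k+1}-x^k\|\le8C_0R\,\Omega(\varepsilon/R)+3\varepsilon$. Since
$\Omega(\tau)\ge\tau$, we may take $C=8C_0+3$.
\end{proof}

\section{Costs on which HiPPA cycles}\label{sec:lower}

In our examples, errors carry the iterates uphill along a set of proximal fixed
points. The iterates then slide down a valley to their starting point. We build
the two parts separately.

\subsection{Staircases and valleys}

The uphill part is a finite Peano pattern, with gaps bridged at constant height
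as in \cite{Whitney}. For $w\in\R^n_+$, let $[0,w]$ denote the box
$\prod_i[0,w_i]$.

\begin{lemma}[Flat staircases]\label{lem:stair}
Let $0<\varepsilon\le R/2$. There are $w\in\R^n_+$ with
$\varepsilon/5\le\|w\|\le R/10$, a compact set $K\subseteq[0,w]$, and a $p$-flat
function $f:K\to\R$ such that:
\begin{enumerate}
\item a finite chain of points of $K$ with steps at most $\varepsilon/25$ leads
from $0$ to $w$;
\item $0=f(0)\le f\le f(w)$ and $f(w)\ge(c_0R\,\Omega(\varepsilon/R))^p$, where
$c_0=c_0(n)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, let $R=1$. Put $\eta:=\varepsilon/25$, $\ell_j:=3^{j/p}\eta$, and
$h_j:=\ell_j^p/3$. We construct sets $K_j\subseteq[0,w^j]$ containing a chain from
$0$ to $w^j$ with steps at most $\eta$, and $p$-flat functions
$f_j:K_j\to[0,h_j]$ with $f_j(0)=0$ and $f_j(w^j)=h_j$. Start with
$w^0:=\eta e_1$ and $K_0:=\{0,w^0\}$.

Given $K_j$, let $i\in\{1,\dots,n\}$ satisfy $i\equiv j+1\pmod n$, and write
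$\alpha:=w^j_i$ and $\ell:=\ell_j$. Let $T_1$ be the reflection in the hyperplane
$x_i=\alpha+\ell/2$, and let $T_2$ be the translation by $2(\alpha+\ell)e_i$. The
set $K_{j+1}$ consists of three copies of $K_j$ and two segments. In order, they
are:
\begin{itemize}
\item $K_j$, with values $f_j$;
\item the segment from $w^j$ to $T_1w^j$, with value $h_j$;
\item $T_1K_j$, with values $2h_j-f_j\circ T_1^{-1}$;
\item the segment from $T_10$ to $T_20$, with value $2h_j$;
\item $T_2K_j$, with values $2h_j+f_j\circ T_2^{-1}$.
\end{itemize}
The values agree at the junctions and define $f_{j+1}$. Set $w^{j+1}:=T_2w^j$.
Concatenation gives the required chain.

To verify flatness, take $x,y\in K_{j+1}$. If $\|x-y\|\ge\ell$, their values differ
by at most $3h_j=\ell^p$. Consecutive copies are separated by slabs of width
$\ell$. So if $\|x-y\|<\ell$, both points lie in the union of one copy and its
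adjacent segments. The projection onto the box of this copy is nonexpansive and
maps each adjacent segment to its endpoint in the copy. It thus preserves values,
and the flatness of $f_j$ applies.

Step $j$ changes only the $i$th side of the box, from $\alpha$ to
$3\alpha+2\ell_j$, and each side is changed once in $n$ steps. Hence, for $J\ge1$,
\begin{equation}\label{eq:size}
\|w^J\|\le3\eta\,3^{J/n}+2\sum_{j<J}\ell_j3^{(J-j)/n}
\le5\ell_J^{p/n}\sum_{j<J}\ell_j^{1-p/n}
\le10p\,\ell_J^{p/n}\int_\eta^{\ell_J}r^{-p/n}dr.
\end{equation}
The last inequality holds because $[\ell_j,\ell_{j+1}]$ has length at least
$\ell_j/p$, and $r^{-p/n}\ge\frac12\ell_j^{-p/n}$ on it.

We have $\|w^1\|=\varepsilon/5\le1/10$, and $\|w^j\|$ increases to infinity. Let
$J\ge1$ be the last index with $\|w^J\|\le1/10$. By flatness,
$\ell_{J+1}=(9h_J)^{1/p}\le9h_J^{1/p}\le9\|w^J\|<1$. Moreover,
\[
\int_\eta^\varepsilon r^{-p/n}dr\le\varepsilon\eta^{-p/n}
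=50^{p/n}\varepsilon(2\varepsilon)^{-p/n}\le50^{p/n}\int_\varepsilon^1r^{-p/n}dr.
\]
Thus \eqref{eq:size} for $J+1$ gives
$1\le200p\,(50\ell_{J+1}/\Omega(\varepsilon))^{p/n}$. Since $(200p)^{1/p}\le400$,
we obtain $h_J^{1/p}\ge\ell_{J+1}/9\ge400^{-n}\Omega(\varepsilon)/450$. Take
$(w,K,f):=(w^J,K_J,f_J)$.
\end{proof}

The next lemma turns a flat function into a smooth cost with a return path.

\begin{lemma}[Adding a valley]\label{lem:valley}
Let $s\ge p$. Let $K$ be a compact set of diameter $1$ containing $a:=-e_1/2$ and
$b:=e_1/2$, and let $f:K\to\R$ be $s$-flat with $f(a)-f(b)=\sigma^s$,
$\sigma\in(0,1]$. There are polygonal paths $L_a$ from $a$ to a point $a'$ and
$L_b$ from $b$ to a point $b'$, with $E:=K\cup L_a\cup L_b\subseteq\mb(0;9)$, and
a coercive $\gf\in\F_s$, such that the following hold with $\lambda:=(8B)^{-s}$
and some $B=B(n)\ge2$:
\begin{enumerate}
\item If $\rho\in[0,1]$, $\dist(x,E)^{s-1}\le\rho^{p-1}$, and
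$\|x'-x\|\le\rho/2$, then the step from $x$ to $x'$ is $\rho$-strict. Moreover,
$g(a')-g(b')=\lambda\sigma^s$.
\item Let $\rho_k\in[0,1]$ and $\sum_k\rho_k^p=\infty$. Then finitely many steps,
the $k$th being $\rho_k$-strict, lead from $a'$ to $b'$ along the segment joining
them. One of these steps starts in the closed middle half $M$ of the segment and
has length at least
\[
\vartheta:=\big(\lambda(3\sigma/4)^{s-1}/p\big)^{1/(p-1)}.
\]
Furthermore, $\nabla\gf\ne0$ on $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The paths.} In the plane spanned by $e_1,e_2$, let $L_a$ have the vertices
$a$, $(-2,0)$, $(-2,8)$, and $a':=(-\sigma/2,8)$. Let $L_b$ be its mirror image in
$\{x_1=0\}$, and put $L:=L_a\cup L_b$. Extend $f$ by $f(a)$ on $L_a$ and by $f(b)$
on $L_b$. As $K$ has diameter $1$, it lies in $\mb(0;1)\cap\{|x_1|\le1/2\}$. For
$x\in L_a$ and $z\in K$ we have $\|x-z\|\ge\|a-z\|$: on the first edge
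$\langle x-a,z-a\rangle\le0$, and on the others $\|x-z\|\ge1$. The same holds for
$L_b$ and $b$, and the two paths are at distance $\sigma$. Hence $f$ is $s$-flat
on $E$. Let $F$ be its extension from Fact~\ref{fact:whitney}, and write
$d:=\dist(\cdot,E)$.

\emph{The cost.} Let $\beta:=2/\int_{-1}^1(1-u^2)^{s-1}du$. Comparison with
$(1-|u|)^{s-1}$ shows that $1\le\beta\le s$. Define $\psi:\R\to\R$ by
\[
\psi(-\sigma/2)=f(a),\qquad
\psi'(t)=-\beta\sigma^{s-1}\max\{0,1-4t^2/\sigma^2\}^{s-1}.
\]
Then $\psi$ has smoothness $s$ and $\psi(\sigma/2)=f(b)$. Since
$L\subseteq\{|x_1|\ge\sigma/2\}$, the function $\Psi(x):=\psi(x_1)$ equals $f$ on
$L$, and
\[
\|\nabla\Psi(x)\|\le s\,4^{s-1}\max\{0,\sigma/2-|x_1|\}^{s-1}
\le8^s\dist(x,L)^{s-1}.
\]
Let $o:=8e_2$. Choose $\chi\in\mathcal C^\infty$ with $0\le\chi\le1$,
$\|\nabla\chi\|\le2$, $\chi=1$ on $\mb(o;2)$, and support in $\mb(o;3)$. Put
$G:=\chi\Psi+(1-\chi)F$. On $\mb(o;3)$ we have $d=\dist(\cdot,L)\le4$, and
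integration from a nearest point of $L$ gives $|\Psi-F|\le(8^s+A^s)d^s$.
Therefore, with $B:=9(8+A)$,
\begin{equation}\label{eq:gradG}
\|\nabla G\|\le9(8^s+A^s)d^{s-1}\le B^sd^{s-1}\quad\text{on }\R^n.
\end{equation}
Define $\gf:=\lambda G+W$, where $W\ge0$ is a convex, coercive
$\mathcal C^\infty$ function vanishing on $\mb(0;11)$. The values of $G$ lie in
$[\min f,\max f]$, an interval of length at most $1$. If $d(x)\le1$, then
$x\in\mb(0;10)$, and so
\begin{equation}\label{eq:local}
\|x-y\|^p\le\gf(x)-\gf(y)\le\lambda<1,\qquad\forall y\in\prox(x).
\end{equation}

(a) Here $d(x)\le1$. For any $y$ with $u:=\|y-x\|\le1$, \eqref{eq:gradG} and
$s\ge p$ give
\begin{equation}\label{eq:slope}
|\gf(y)-\gf(x)|\le\lambda B^s(d(x)+u)^{s-1}u\le4^{-p}\max\{\rho,u\}^{p-1}u.
\end{equation}
If $y\in\prox(x)$, then \eqref{eq:local} and \eqref{eq:slope} force $u\le\rho/4$.
Hence $\|x'-y\|\le\rho$ and $g(x)\ge\gf(y)\ge\gf(x)-4^{-p}\rho^p$. Applying
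\eqref{eq:slope} to $x'$, we get
\[
\gf(x')+\|x-x'\|^p-g(x)\le(2\cdot4^{-p}+2^{-p})\rho^p\le\rho^p.
\]
The case $\rho=0$ shows that $g=\gf$ on $E$. Thus
$g(a')-g(b')=\lambda\sigma^s$.

(b) On $\mb(o;2)$ we have $\gf(x)=\lambda\psi(x_1)$, so $\nabla\gf\ne0$ on
$M=\{o+te_1\mid|t|\le\sigma/4\}$. Let $x=o+te_1$ with $|t|\le\sigma/2$. By
\eqref{eq:local}, each proximal point of $x$ lies in the interior of $\mb(o;2)$.
It has the form $o+\tau e_1$, because projection onto this line preserves $\gf$
there and brings any other point closer to $x$. The optimality condition reads
\[
\tau-t=v(\tau):=\big(\lambda|\psi'(\tau)|/p\big)^{1/(p-1)}.
\]
As $v$ vanishes beyond $\sigma/2$, we get $t\le\tau\le\sigma/2$. Also,
$v\le\sigma/8$ because $\lambda s\le8^{-s}$, and $v\ge\vartheta$ on
$[-\sigma/4,\sigma/4]$.

Start from $t_0:=-\sigma/2$. Given $t_k$, choose a proximal point $o+\tau_ke_1$ of
$o+t_ke_1$ and set
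\[
t_{k+1}:=\min\big\{\tau_k+\sigma\rho_k^p/(8p),\ \sigma/2\big\}.
\]
The derivative of $\tau\mapsto\lambda\psi(\tau)+|\tau-t_k|^p$ is at most $p$ on
$[t_k,\sigma/2]$, so this step is $\rho_k$-strict. Since $\sum_k\rho_k^p=\infty$,
the value $\sigma/2$ is reached in finitely many steps. Each step has length at
most $\sigma/4$. For the index $k$ with $t_k\le0<t_{k+1}$, both $t_k$ and $\tau_k$
therefore lie in $[-\sigma/4,\sigma/4]$, and
$t_{k+1}-t_k\ge v(\tau_k)\ge\vartheta$.
\end{proof}

\subsection{The lower bound}

The two lemmas show that both parts of Theorem~\ref{th:upper} are optimal.

\begin{theorem}[Lower bound on the error floor]\label{th:lower}
There is $c=c(n,p_*)>0$ such that, for all $0<\varepsilon\le R/2$, some coercive
$\gf\in\F_p$ has a strict run in $\mb(0;R)$ with tolerances
$\varepsilon_k=\varepsilon$ that satisfies
\begin{align*}
\limsup_k\|x^{k+1}-x^k\|&\ge cR\,\Omega(\varepsilon/R),\\
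\limsup_k\home(x^k)-\liminf_k\home(x^k)
&\ge\frac1{p\gamma}\big(cR\,\Omega(\varepsilon/R)\big)^p.
\end{align*}
\end{theorem}
\begin{proof}
Take $(w,K,f)$ from Lemma~\ref{lem:stair} and put $D:=\|w\|$, the diameter of $K$.
Divide lengths by $D$ and values by $D^p$. After a rigid motion taking $w/D$ to
$a$ and $0$ to $b$, Lemma~\ref{lem:valley} applies with $s=p$ and
$\sigma=f(w)^{1/p}/D$. Let $\rho:=2\varepsilon/(25D)\le1$. A finite chain in $E$
with steps at most $\rho/2$ leads from $b'$ to $a'$, and its steps are
$\rho$-strict by Lemma~\ref{lem:valley}~(a). Lemma~\ref{lem:valley}~(b) with
$\rho_k=\rho$ leads back to $b'$. Repetition gives a periodic strict run in
$\mb(0;9)$. In each period, $g$ rises by $(\sigma/(8B))^p$, and some step has
length at least
\[
\vartheta=\tfrac34\sigma(\lambda/p)^{1/(p-1)}
\ge\tfrac34(16B)^{-p_*/(p_*-1)}\sigma.
\]
Now scale back by $D$, and use $9D\le R$, $D\rho\le\varepsilon$, and
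$D\sigma\ge c_0R\,\Omega(\varepsilon/R)$.
\end{proof}

\begin{remark}[Large orders]
For $p\ge2n$, \eqref{eq:Omega} gives
$\tau^{1-n/p}\le\Omega(\tau)\le2\tau^{1-n/p}$. The constants in
Theorems~\ref{th:upper} and~\ref{th:lower} do not depend on $p\ge2$. Hence, for
fixed $n$ and $p\ge2n$, the worst-case floor is $O(\varepsilon)$ exactly when $p$
is at least of order $\log(R/\varepsilon)$.
\end{remark}

\section{High-order proximal-point method with vanishing errors}\label{sec:vanish}

The cost in Theorem~\ref{th:lower} depends on $\varepsilon$. For $p<n$, we now
construct one cost on which cycling persists as the errors tend to zero.

\subsection{Classification of safe tolerances}

If the smoothness $s$ exceeds $p$, then walking on a flat arc gains only about
$\varepsilon_k^s$ in height per step, which may be summable. We therefore move
along chords of the arc that are much longer than one step. This gains about
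$\varepsilon_k^p$ per step.

\begin{theorem}[A universal counterexample for $p<n$]\label{th:universal}
Let $1<p\le s<n$. There is a coercive $\gf\in\F_s$ with the following property.
Let $\sum_k\varepsilon_k^p=\infty$, and if $s>p$, assume also that
$\{\varepsilon_k\}$ is nonincreasing. Then there is a bounded strict run with
tolerances $\varepsilon_k$ such that the steps do not tend to zero, $\home(x^k)$
does not converge, and some cluster point $\widehat x$ has
$\nabla\gf(\widehat x)\neq0$.
\end{theorem}
\begin{proof}
Take $\Gamma$ from Fact~\ref{fact:quoted}~(d) and restrict it to the subarc
between two points at maximal distance. After an affine change of parameter and a
similarity, $K:=\Gamma([0,1])$ has diameter $1$, $\Gamma(0)=b$, and
$\Gamma(1)=a$. With the resulting constant $c_1\le1$, the function
$f(\Gamma(t)):=c_1^st$ is $s$-flat. Let $E$ and $\gf$ be given by
Lemma~\ref{lem:valley}. Concatenating $L_b$, $\Gamma$, and $L_a$, and rescaling the
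parameter, gives a path $P:[0,T]\to E$ from $b'$ to $a'$ with
\[
\|P(t)-P(t')\|\le|t-t'|^{1/s}.
\]

Replacing $\varepsilon_k$ by $\min\{\varepsilon_k,1\}$, we may assume
$\varepsilon_k\le1$. A \emph{block} is a set $I$ of $m_I$ consecutive indices,
together with a number $\rho_I\ge0$, such that
\[
\rho_I\le\varepsilon_k\quad(k\in I),\qquad(m_I\rho_I)^{s-1}\le\rho_I^{p-1}.
\]
During a block, we can move from $P(t)$ to $P(\min\{T,t+(m_I\rho_I/2)^s\})$ in
$m_I$ equal steps along the chord. These steps have length at most $\rho_I/2$ and
stay within distance $m_I\rho_I\le1$ of $E$. They are therefore $\rho_I$-strict by
Lemma~\ref{lem:valley}~(a).

We claim that every tail of the index set splits into blocks with
$\sum_I(m_I\rho_I)^s=\infty$. If $s=p$, use singletons with
$\rho_{\{k\}}=\varepsilon_k$. If $s>p$, round each $\varepsilon_k$ down to a power
of $2$; this preserves monotonicity and divergence. The indices of the tail with a
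given value $\rho=2^{-j}$ are then consecutive. Cut them into complete blocks of
$m:=\lfloor\rho^{(p-s)/(s-1)}\rfloor\ge1$ indices and at most one shorter block,
all with $\rho_I=\rho$. We have
$2^{1-s}\rho^{p-1}\le(m\rho)^{s-1}\le\rho^{p-1}$. The shorter block contributes at
most $m\rho^p\le2^{-j(p-1)}$ to $\sum_k\varepsilon_k^p$, which is summable in $j$.
Each complete block satisfies
\[
(m\rho)^s\ge2^{1-s}m\rho^p=2^{1-s}\sum_{k\in I}\varepsilon_k^p.
\]
This proves the claim.

Consequently, a strict run that is at $b'$ at any time can reach $a'$ in finitely
many steps. It can then return to $b'$ by Lemma~\ref{lem:valley}~(b). Repeating
this gives a run in $\mb(0;10)$ that visits $a'$, $b'$, and $M$ infinitely often,
and has infinitely many steps of length at least $\vartheta$. Since $g(a')>g(b')$
and $M$ is compact, all three conclusions follow.
\end{proof}

\begin{definition}[Safe tolerances]
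A sequence $\varepsilon_k\ge0$ is \emph{safe} for a class of costs if, for every
cost in the class, all cluster points of all bounded runs with these tolerances
are proximal fixed points.
\end{definition}

\begin{theorem}[Classification of safe tolerances]\label{th:class}
Let $n\ge2$, $p>1$, and $\gamma>0$.
\begin{enumerate}
\item If $p\ge n$, a sequence is safe for $\F$ if and only if
$\varepsilon_k\to0$. If $p<n$, it is safe for $\F$ if and only if
$\sum_k\varepsilon_k^p<\infty$.
\item Let $s>1$. If $\max\{p,s\}\ge n$, a sequence is safe for $\F_s$ if and only
if $\varepsilon_k\to0$. If $\max\{p,s\}<n$, a nonincreasing sequence is safe for
$\F_s$ if and only if $\sum_k\varepsilon_k^p<\infty$.
\end{enumerate}
In each of these safe cases, $\home(x^k)$ converges and $x^{k+1}-x^k\to0$ along
every bounded run.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Consider a bounded run with $\varepsilon_k\to0$. If $g(x^k)$
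converges, then $x^k-y^k\to0$ by Lemma~\ref{lem:step}~(a). The steps then tend to
zero, and cluster points are proximal fixed points by Lemma~\ref{lem:step}~(c). So
it suffices to prove that the bounded sequence $g(x^k)$ converges.

If $\sum_k\varepsilon_k^p<\infty$, this holds because
$g(x^k)+2\sum_{i\ge k}\varepsilon_i^p$ is nonincreasing. If $p\ge n$, apply
Theorem~\ref{th:upper}~(a) to tails of the run and use $\Omega(\tau)\to0$.
Finally, let $\gf\in\F_s$ with $s\ge n$, and let $t$ lie strictly between the lower
and upper limits of $g(x^k)$. Then $g(x^k)\le t<g(x^{k+1})$ for infinitely many
$k$. By Lemma~\ref{lem:step}, a cluster point $\widehat x$ of these iterates is a
proximal fixed point with $\gf(\widehat x)=t$, and hence
$\nabla\gf(\widehat x)=0$. By Fact~\ref{fact:quoted}~(c), such $t$ cannot fill an
interval, so the two limits coincide.

\emph{Necessity of $\varepsilon_k\to0$.} Suppose that $\varepsilon_k\ge\delta>0$
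infinitely often. Take $\gf(x)=\|x\|^2$, whose only proximal fixed point is $0$,
and fix $z\ne0$ with $\|z\|^2+(2\|z\|)^p\le\delta^p$. Exact steps do not increase
the norm, so by the first part they converge to $0$. Take exact steps until
$\|x^k\|\le\|z\|$ and $\varepsilon_k\ge\delta$, then set $x^{k+1}:=z$, and repeat.
The steps to $z$ are $\delta$-strict, and $z$ is a cluster point.

\emph{Necessity of summability.} Apply Theorem~\ref{th:universal} with smoothness
$p$ for (a) and $\max\{p,s\}$ for (b). A point with nonzero gradient is not a
proximal fixed point.
\end{proof}

In particular, the classical proximal-point method ($p=2$) tolerates all vanishing
errors on $\F$ in the plane. For $n\ge3$, it needs summable errors in the
subproblem values.

\subsection{Boundedness of the iterates}

For exact HiPPA, coercivity implies boundedness. With vanishing errors, a definite
rate of growth is required.

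\begin{proposition}[The critical growth exponent]\label{pr:growth}
Let $p\ge n$.
\begin{enumerate}
\item If $\gf\in\F$ and $\liminf_{\|x\|\to\infty}\gf(x)/\|x\|^n>0$, then every run
with $\varepsilon_k\to0$ is bounded.
\item There is an extended-valued $\gf\in\F$ that has an unbounded strict run with
$\varepsilon_k\downarrow0$, although $\gf(x)/\|x\|^\alpha\to\infty$ as
$\|x\|\to\infty$ for every $\alpha\in(0,n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Distinguishing the cases $\|y-x\|\le\|x\|/2$ and $\|y-x\|>\|x\|/2$ in
\eqref{eq:home}, we find $\mu>0$ with $g(x)\ge2\mu\|x\|^n$ for large $\|x\|$.
Choose $\varepsilon\le1/2$ with $(C\Omega(\varepsilon))^p\le\mu$, and $i$ with
$\varepsilon_k\le\varepsilon$ for $k\ge i$. By \eqref{eq:scale},
$(R\,\Omega(\varepsilon/R))^p\le R^n\Omega(\varepsilon)^p$ for $R\ge1$. If the run
is unbounded, there are $j>i$ with $R:=\|x^j\|=\max_{i\le k\le j}\|x^k\|$
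arbitrarily large. Theorem~\ref{th:upper}~(a) gives
$2\mu R^n\le g(x^i)+\mu R^n$, a contradiction.

(b) For $m\ge1$, let $(w^m,K_m,f_m)$ be given by Lemma~\ref{lem:stair} with
$R=2^m$ and $\varepsilon=1/m$. By \eqref{eq:scale},
\[
H_m:=f_m(w^m)\ge c_0^p\,2^{mn}(m^{p/n}+m)^{-n}.
\]
Put $q^m:=\sum_{i<m}w^i$ and $E:=\bigcup_m(q^m+K_m)$. Distinct pieces meet only at
the corners $q^m$, and $E$ is closed since $\|w^m\|\ge H_m^{1/p}\to\infty$. Define
\[
\gf(q^m+z):=\sum_{i<m}H_i+f_m(z)\quad(z\in K_m),\qquad
\gf:=+\infty\ \text{ off }E.
\]
If $x$ lies in an earlier piece than $y$, the corners between them split $y-x$
into vectors $v_i\in\R^n_+$. As $p\ge2$,
\[
0\le\gf(y)-\gf(x)\le\sum_i\|v_i\|^p\le\Big(\sum_i\|v_i\|^2\Big)^{p/2}\le\|y-x\|^p.
\]
Thus $\gf$ is $p$-flat on $E$. It follows that $\gf\in\F$, that all points of $E$
are proximal fixed points, and that the steps of the chain in the $m$th piece are
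$(1/m)$-strict. These chains form the required run. On piece $m+1$ we have
$\|x\|\le2^m$ and $\gf(x)\ge H_m$, which gives the stated growth.
\end{proof}

\section{Discussion}\label{sec:disc}

For bounded runs, the convergence of exact HiPPA to proximal fixed points in
\cite{KA} extends to all vanishing errors exactly when $p\ge n$. Below this order,
the summability of $\varepsilon_k^p$ cannot be weakened at all on $\F$. The order
and the smoothness enter the threshold only through $\max\{p,s\}$, so raising the
order compensates for a rough cost.

These are worst-case results, and the errors in our examples are chosen
adversarially. They concern upper limits and the set of all cluster points. The
best iterates behave better: summing Lemma~\ref{lem:step}~(a) gives
$\liminf_k\|x^{k+1}-x^k\|\le3\varepsilon$ for every $p$ whenever
$\varepsilon_k\le\varepsilon$. We also do not account for the work needed to solve
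a subproblem to a given tolerance, which may grow with $p$.

We leave open how the constants $c$ and $C$ should depend on $n$, and which
nonmonotone tolerance sequences are safe for $\F_s$ when $p<s<n$.

\end{document}
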